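# Double Descent in Variational Quantum Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum kernel model can use any observable, whereas a variational quantum model can only rotate a fixed one. How this unitarity constraint affects double descent has been an open question. We answer it for fully expressive variational circuits by deriving a deterministic equivalent of the trained predictor, and hence of its test risk. The error bound is non-asymptotic and needs no teacher model. For every pure-state encoding, it is small outside a bounded number of dyadic ranges of the sample size. For standard encodings, it is small at every large sample size. The outcome differs from kernel regression. The variance peak disappears, and the interpolation threshold is governed by the spectrum of the average encoded state. For product encodings, it lies at the exponential of the von Neumann entropy. At this threshold a new peak appears, caused by bias: in an explicit circuit, any positive rate of label noise erases the learned signal. Beyond the peak, the risk descends to the Bayes risk.

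## I. Introduction

Much of supervised quantum machine learning uses one of two models. Both encode an input in a quantum state and predict with an expectation value. Kernel models optimize the observable freely, while variational models train a unitary placed before a fixed measurement. Precise risk curves are available for the first family. This paper derives them for the second.

### A. Double Descent in Linear and Quantum Kernel Models

In linear regression, the test risk peaks when the sample size $N$ matches the number of features [2, 3]. Random matrix theory describes the curve through deterministic equivalents (DEs) [3, 4]. The peak comes from variance, since a nearly singular design amplifies the label noise.

The same mechanism operates in quantum kernel methods [5] and other quantum models with a linear readout [6]. Kamisoyama, Nagano and Terashi [1] derived a DE for quantum kernel ridge regression (QKRR) at fixed regularization. Their formula places the peak at the effective feature dimension, which is at most $4^n$ on $n$ qubits.

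### B. Generalization and Double Descent in Variational Quantum Models

Unitarity has long been expected to act as a regularizer [7]. Ref. [1] closes by asking how this regularization interacts with double descent. Existing results leave two gaps.

*Risk formulas:* Kempkes et al. [8] show, under spectral assumptions on the Hessian at a local minimum, that bounds on the risk peak when the number of circuit parameters equals $N$. Their setting includes shallow and re-uploading circuits, but their bounds do not determine the risk. Other works report U-shaped curves [9], epoch-wise double descent [10], and memorization or benign overfitting [11]. To our knowledge, no exact risk formula is known for general encodings when the unitarity constraint is active.

*Location of the threshold:* With enough parameters, only unitarity limits the model. The worst-case sample complexity of learning a bounded observable is of order $2^n$ [12]. For pure states with mean $\bar\rho$, the generalization gap is $O(\operatorname{Tr}\sqrt{\bar\rho}/\sqrt N)$ [13]. These bounds neither locate the threshold for a given encoding nor describe the risk near it.

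### C. Our Contributions

1. **Test-risk DE for variational models (Theorem 1).** The trained predictor is asymptotically deterministic, and one self-consistent equation determines it.
2. **The form of unitarity-induced regularization (Theorem 2).** For every encoding and at most scales of $N$, training is equivalent to minimizing an insensitive loss. The width of the insensitive zone is proportional to the weight of the state outside the leading eigenspace of $\bar\rho$.
3. **Exact thresholds (Corollaries 1 and 3).** We obtain an entropy law for product encodings and a closed-form capacity for maximally mixed ensembles.
4. **Double descent without variance (Corollary 2 and Theorem 3).** We compute the full curve for a tensor product circuit. Its second dip is lower than its first, and the peak also occurs under plain gradient flow.

Several tools have precedents. Splitting features into a learned head and a memorizing tail comes from the theory of benign overfitting [14]. Shamir [15] showed that, for linear classifiers, the tail changes the loss seen by the head. Our matrix equation describes an operator-valued free compound Poisson law [16], and its positive-weight version appears in Ref. [17]. The use of perturbed Dyson equations and tensor-enlarged models follows ideas from Ref. [18].

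Section II defines the model, Section III states the general theory, and Section IV solves examples. Section V concludes. All proofs are in the appendices.

## II. Problem Setup

We first reduce the circuit to a convex problem and then define the parameters that control our error bounds.

### A. Variational Quantum Regression

The pairs $(u_i,y_i)$, $i\le N$, are i.i.d. from an arbitrary law $\nu$ with $|y|\le1$. An encoding maps $u$ to a unit vector $\psi(u)\in\mathbb C^D$, with $D=2^n$ and $\rho=\psi\psi^\dagger$. We write $\|\cdot\|_\nu$ and $\|\cdot\|_N$ for the population and empirical $L^2$ norms, and likewise for inner products. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms.

The model adds one ancilla, applies a trainable $W\in U(2D)$, measures $Z$ on the ancilla, and multiplies the mean by an output scale $B>0$. With $O=W^\dagger(Z\otimes I)W$, the prediction is
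$$B\langle0,\psi(u)|O|0,\psi(u)\rangle=\psi(u)^\dagger M\psi(u)=:f_M(u),\tag{1}$$
where $M/B$ is the upper left block of $O$. The attainable matrices form the ball
$$\mathcal M=\{M=M^\dagger:\|M\|\le B\}.$$
Indeed, $Z\otimes M/B+X\otimes(I-M^2/B^2)^{1/2}$ is a traceless reflection for each $M\in\mathcal M$.

The training objective and the test risk are
$$J_z(M)=\|y-f_M\|_N^2+\frac zN\|M\|_F^2,\qquad R(M)=\|y-f_M\|_\nu^2.\tag{2}$$
Without the constraint $\|M\|\le B$, this is QKRR with $\lambda=z/N$. For $z>0$, let $\hat M$ be the unique minimizer over $\mathcal M$, and put $\hat f=f_{\hat M}$.

Compressing $M$ to the span of the training states preserves the training outputs and increases neither norm. Hence $\hat M$ has rank at most $N$, and so does some minimizer of $J_0$.

As in quantum control [19], the unitary parametrization creates no traps.

**Proposition 1 (Landscape).** For $z\ge0$, every critical point of $W\mapsto J_z$ is a global minimum or has a direction of strictly negative curvature.

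### B. Head and Tail of the Encoded State

Let $p_1\ge p_2\ge\cdots$ be the eigenvalues of $\bar\rho=\mathbb E\rho$, with $p_{D+1}=0$. For $0\le r\le D$, let $P$ project onto $r$ leading eigenvectors and put $Q=I-P$. We call $P\psi$ the *head*, $\chi=Q\psi$ the *tail*, and $\varepsilon(u)=|\chi(u)|^2$ the *tail weight*. Define
$$K_r=Np_{r+1},\qquad \zeta_r=N\sup_{|v|=1}\mathbb E|v^\dagger\chi|^4\le K_r,$$
$$\theta_r=\frac{r+1}N+K_r,\qquad \delta_r=(1+K_r)\frac{r+1}N+(1+K_r)^6\zeta_r.\tag{3}$$
Let $\theta(N)=\min_r\theta_r$ and $\delta(N)=\min_r\delta_r$. Note that $\delta\le64\theta$ when $\theta\le1$.

**Proposition 2 (The error parameters are small).** For every encoding and input law,
$$\sum_{k\ge0}\theta(2^k)^3\le140.$$
Moreover, $\delta(N)\to0$ as $n,N\to\infty$, at any relative rate, in each of the following cases.

(a) $\psi$ is a product of $n$ i.i.d. qubit states whose fixed law is not uniform on an orthonormal basis.

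(b) $\bar\rho=I/D$ and $D\sup_{|v|=1}\mathbb E|v^\dagger\psi|^4\to0$. This includes state 2-designs.

(c) $\rho$ is a $C_1$-Lipschitz function, in Frobenius norm, of a standard Gaussian vector, with $C_1=o(\sqrt{\log N})$.

Case (c) includes Assumption 1 of Ref. [1] with its universal constant, though not the full polylogarithmic relaxation used there.

## III. Deterministic-Equivalent Analysis of the Test Risk

Throughout, $C,c>0$ are absolute constants that may change from line to line. We put $\Lambda=2+B+z+1/z$ and $\operatorname{clip}(x)=\max(-B,\min(B,x))$.

### A. The Self-Consistent Equation

Given a bounded real function $a(u,y)$, consider the matrix equation
$$G(w)^{-1}=N\,\mathbb E\!\left[\frac{a\,\psi\psi^\dagger}{1+a\,\psi^\dagger G(w)\psi}\right]-w,\qquad \operatorname{Im}w>0.\tag{4}$$

**Proposition 3.** Equation (4) has a unique solution with $\operatorname{Im}G\succ0$. With $g=\psi(u)^\dagger G(w)\psi(u)$, there are probability measures on $\mathbb R$ such that
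$$g=\int\frac{\mu^{\rm ts}_u(dx)}{x-w},\qquad \frac g{1+a(u,y)g}=\int\frac{\mu^{\rm tr}_{u,y}(dx)}{x-w}.\tag{5}$$

These measures define a test output and a training output:
$$F_a(u)=\int\operatorname{clip}\,d\mu_u^{\rm ts},\qquad T_a(u,y)=\int\operatorname{clip}\,d\mu^{\rm tr}_{u,y}.$$

### B. Deterministic Equivalent of the Trained Model

**Theorem 1 (Test-risk DE).** For every encoding, data law, $N$, $B$ and $z>0$, the equation
$$za+T_a=y\tag{6}$$
has a bounded solution, unique up to null sets. It satisfies
$$\mathbb E\|\hat f-F_a\|_\nu^2+\mathbb E\|\hat f-T_a\|_N^2\le\Lambda^C\delta(N)^c.\tag{7}$$
In particular, up to an error of the same form in mean absolute value, the test risk is $\|y-F_a\|_\nu^2$ and the training error is $z^2\|a\|_\nu^2$.

*No variance peak:* The function $F_a$ does not depend on the training set. The variance therefore vanishes whenever $\delta\to0$, including at the interpolation threshold. The bound allows $z\to0$ and $B\to\infty$ at rates given by a small power of $\delta$.

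*Some condition is necessary:* Take uniformly random basis states, $N=D$, and independent random signs as labels. The prediction at a basis state depends on the few labels seen there, so it has no deterministic limit.

### C. Unitarity as an Insensitive Loss

When $\theta$ is small, the solution is elementary. Define
$$\ell_z(t,\varepsilon)=\min_{|m|\le B}\left[(t-\varepsilon m)^2+zm^2\right],\qquad \ell_0(t,\varepsilon)=(|t|-B\varepsilon)_+^2.$$
For $H$ in $\mathcal M_P=\{H\in\mathcal M:H=PHP\}$, put
$$\mathcal L_z(H)=\mathbb E\,\ell_z\big(y-f_H(u),\varepsilon(u)\big).$$

**Theorem 2 (Insensitive-loss law).** For every encoding, data law and $r$, the following hold.

(a) If $z>0$ and $H$ minimizes $\mathcal L_z$, then $\mathbb E\|\hat f-f_H\|_\nu^2\le\Lambda^C\theta_r^c$.

(b) Put $\Delta_r=(2+B)^C\theta_r^c$. Then $\mathbb E|\min J_0-\min\mathcal L_0|\le\Delta_r$. Every data-dependent $M\in\mathcal M$ of rank at most $N$ satisfies $\|f_M-f_{PMP}\|_\nu^2\le\Delta_r$ and
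$$\mathbb E\,\mathcal L_0(PMP)-\min\mathcal L_0\le\mathbb E[J_0(M)-\min J_0]+\Delta_r.$$

*Mechanism:* The tail gives each training point a private adjustment that does not affect test points. Unitarity limits this adjustment to $B\varepsilon(u)$. The head therefore minimizes the squared insensitive loss of support vector regression [20].

If the head can represent the regression function and the noise is conditionally symmetric, that function minimizes $\mathcal L_z$ and there is no peak. Skewed noise behaves differently. When the insensitive zone only just covers the labels, it pulls the prediction from their mean to their midrange.

**Corollary 1 (Entropy threshold).** Consider an i.i.d. product encoding whose mean qubit state has eigenvalues $1-q$ and $q$, with $0<q<1/2$. Let $S$ be its von Neumann entropy in nats, and let $V=q(1-q)\log^2\frac{1-q}q$. Suppose that $n,N\to\infty$ and
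$$\frac{\log N-nS}{\sqrt{nV}}\to t\in[-\infty,\infty].\tag{8}$$
Then there are cuts $r$ with $\theta_r\to0$ and $\mathbb E\varepsilon\to\Phi(-t)$, where $\Phi$ is the normal distribution function. For minimizers of $J_0$ of rank at most $N$:

- If $t=-\infty$ and $B\ge1$, the training error and the test predictor both tend to zero.
- If $t=+\infty$, then $R(M)-\min_{\mathcal M}R\to0$ in probability.

The threshold is thus the Schumacher compression rate, which also governs the quantum covering lemma for pure states [21]. The bound of Ref. [13] instead involves the strictly larger Rényi entropy of order $1/2$.

## IV. Exactly Solvable Circuits

### A. Double Descent under Label Noise

We use a single layer of the tensor product ansatz of Ref. [1], $\psi=\bigotimes_{j=0}^nR_X(u_j)|0\rangle$. The inputs are independent and uniform, with $u_0\in\{0,\pi\}$ and $u_j\in\{\pm\gamma\}$ for $j\ge1$. Put $q=\sin^2(\gamma/2)\in(0,1/2)$.

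The clean label is $y_0=\cos u_0$. It is flipped independently with probability $(1-b)/2$, where $0<b<1$. The Bayes risk is $1-b^2$, and the zero predictor has risk $1$. We let $n,N\to\infty$ in either of two regimes.

- **(S)** $q$ is fixed and Eq. (8) holds with finite $t$. Set $\varepsilon=\Phi(-t)$.
- **(Q)** $nq\to\bar n\in(0,\infty)$ and $Nq\to0$. Set $\varepsilon=1-e^{-\bar n}$.

**Corollary 2 (The full curve).** Put $\tau=B\varepsilon$. Let $z\to0$ slowly enough that the bound in Theorem 2(a) vanishes. Then $R(\hat M)\to1-b^2+(b-s)^2$ in probability, where
$$s=\begin{cases}\min\{b(1-\tau),\;B-\tau\},&\tau\le1,\\ \min\{\tau-1,\;b,\;B-\tau\},&\tau\ge1.\end{cases}\tag{9}$$
The minimal training error tends to zero exactly when $\tau\ge1$. For $\tau\le1$, the same risk limit holds for every $M\in\mathcal M$ of rank at most $N$ with $\mathbb E[J_0(M)-\min J_0]\to0$.

*The peak:* At $\tau=1$ the risk is that of the zero predictor, however rare the label flips are. This holds for every choice of near-minimizer of rank at most $N$.

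*The second dip:* Fix the encoding and increase $B$ from zero. The risk falls to a first minimum, where $s=b(1-\varepsilon)/(1-\varepsilon+b\varepsilon)<b$. It rises to $1$ at $B=1/\varepsilon$ and then falls to the Bayes risk. The second dip is strictly lower than the first, an ordering that Ref. [1] also asked about.

*Dependence on samples and qubits:* In regime (S) with $B\ge3$, increasing $N$ takes the risk from $1$ to the Bayes risk, back to $1$, and down again. The peak is at $N=e^{nS+O(\sqrt n)}$, exponentially below the kernel's effective dimension $2^{n+1}$. In regime (Q) with $B>1$, adding qubits crosses the peak at $nq=-\log(1-1/B)$.

### B. Gradient Flow without a Penalty

Up to a rescaling of time, gradient flow of $J_0$ on the unitary group gives
$$\dot M=A-\frac{MAM}{B^2},\qquad A=\sum_i\big(y_i-f_M(u_i)\big)\rho(u_i).\tag{10}$$
Related dynamics were derived in Ref. [22]. The term $MAM/B^2$ is absent for kernel models. We start from a Hadamard gate on the ancilla, so that $M(0)=0$.

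**Theorem 3 (Double descent under gradient flow).** Consider regime (Q) with $\tau<B/2-1$. Put $h_\pm=\tanh((1\mp b)x)$ and define
$$\dot x=\frac\varepsilon B\Big(1-\frac\tau2(h_++h_-)\Big),\quad x(0)=0,\qquad s(t)=b-\frac\tau2\big[(1+b)h_+-(1-b)h_-\big].\tag{11}$$
For each fixed $t_0$,
$$\int_0^{t_0}\|f_{M(t)}-s(t)y_0\|_\nu^2\,dt\to0\quad\text{in probability}.$$
If $\tau\le1$, then $s(\infty)=b(1-\tau)$. If $\tau>1$, then $s(\infty)$ is the unique root in $(0,\tau-1)$ of
$$(1+b)\operatorname{artanh}\frac{1-s}\tau=(1-b)\operatorname{artanh}\frac{1+s}\tau.\tag{12}$$

Thus $s(\infty)$ vanishes at $\tau=1$ and approaches $b$ for large $\tau$. Both descents occur without an explicit regularizer.

### C. Capacity of Maximally Mixed Ensembles

When $\bar\rho=I/D$ and $N$ is proportional to $D$, the parameter $\theta$ is not small and Theorem 1 is needed.

**Corollary 3 (Exact capacity).** Assume Proposition 2(b) and $N/D\to\alpha\in(0,\infty)$. Let the labels be uniform signs independent of the inputs. Then $\min J_0\to(1-Bd(\alpha))_+^2$ in probability, where
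$$d(\alpha)=\begin{cases}1-\alpha/4,&\alpha\le1,\\[2pt] \dfrac{(\alpha+2)\sqrt{\alpha-1}}{2\pi\alpha}+\dfrac{4-\alpha}{2\pi}\arcsin\dfrac1{\sqrt\alpha},&\alpha\ge1.\end{cases}$$

This covers 2-designs and the tensor product ansatz with uniform angles. Their effective kernel dimensions are $4^n$ and $3^n$. For $B>1$, the variational threshold of both is $N=\alpha_*2^n$, where $Bd(\alpha_*)=1$.

## V. Conclusion

*Summary of Contributions:* We derived a DE for fully expressive variational quantum regression. Unitarity removes the variance peak, ties the interpolation threshold to the spectrum of $\bar\rho$, and can create a bias peak under skewed noise.

*Limitations:* We assume pure states, exact expectation values, and access to the full unitary group after the encoding. Trainable gates interleaved with the encoding are not covered. The exponents are not optimized, so the bounds are uninformative for a few qubits. Beyond the threshold, we identify the solution chosen by unregularized gradient flow only in the setting of Theorem 3.

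*Future Directions:* For mixed encodings, the Holevo information is the natural candidate to replace the entropy. Another problem is to let $B$ grow fast enough for the kernel variance peak to return.

## Appendix A: Proofs of Propositions 1 and 2

In the appendices, $X\lesssim Y$ means $X\le\Lambda^CY$. The Efron–Stein, symmetrization, contraction and Gaussian isoperimetric inequalities are used in their standard forms [23]. No proof of the general theorems needs $D$ to be a power of two.

**Proof of Proposition 1.** Let $Y=\nabla J_z(M)$. Criticality means that $Y\oplus0$ commutes with $O$. If $O=-\operatorname{sign}(Y\oplus0)$ on the range of $Y\oplus0$, then $\operatorname{Tr}YM=-B\|Y\|_1$, and $M$ is optimal by convexity.

Otherwise there is a common unit eigenvector $e=|0,v\rangle$ with $Yv=xv$, $x\ne0$ and $Oe=\operatorname{sign}(x)e$. Suppose $x>0$, the other case being symmetric. The $+1$ eigenspace of $O$ and $|0\rangle\otimes\mathbb C^D$ both have dimension $D$ and contain $e$. Some unit vector $e'$ is therefore orthogonal to both.

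Rotating $O$ by an angle $t$ in the plane of $e,e'$ changes $M$ to $M-2B\sin^2t\,vv^\dagger$. The objective changes by $-2Bxt^2+O(t^4)$. ∎

**Proof of Proposition 2.** Put
$$\Xi(N)=\sum_jp_j\min\{Np_j,1/(Np_j)\}\le1.$$
Summing geometric series gives $\sum_k\Xi(2^k)\le4$. For $0<x\le1$, each $j$ with $Np_j>x$ contributes at least $x^2/N$ to $\Xi$. The cut $r=\#\{j:Np_j>x\}$ thus satisfies
$$\theta_r\le1/N+\Xi/x^2+x.\tag{A1}$$
Taking $x=\Xi^{1/3}$ gives $\theta^3\le4(N^{-3}+8\Xi)$, which proves the first claim.

For the remaining claims, it suffices to show that, for each fixed $k$,
$$\zeta(k):=N\sup\{\mathbb E|v^\dagger\psi|^4:\ |v|=1,\ v^\dagger\bar\rho v\le k/N\}\to0,$$
with $\sup\emptyset=0$. To see this, let $r_l=\#\{j:Np_j>2^l\}$. Since $\sum_{l\ge0}2^lr_l/N\le2$, some $l\le L$ has $2^lr_l/N\le2/(L+1)$. Therefore
$$\delta\le\frac4{L+1}+\frac{1+2^L}N+(1+2^L)^6\zeta(2^L),$$
and we let $L\to\infty$ last.

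(b) The set defining $\zeta(k)$ is empty unless $N\le kD$. The hypothesis then gives $\zeta(k)\to0$.

(c) For $v$ in that set, $Y=|v^\dagger\psi|^2\in[0,1]$ is $C_1$-Lipschitz. Fix $t>0$. Markov's inequality gives $\mathbb P(Y>t/2)\le2k/(tN)=:\Phi(-x)$, where $x\sim\sqrt{2\log N}$. Gaussian isoperimetry gives
$$\mathbb P(Y>t)\le\Phi\big(-x-t/(2C_1)\big)\le e^{-xt/(2C_1)}\Phi(-x).$$
Hence $N\mathbb EY^2\le tk+o(1)$. Now let $t\to0$.

(a) Let $q\le1/2$ be the smaller eigenvalue of the mean qubit state. If $q=0$, take $r=1$. If $0<q<1/2$, the distinct eigenvalues of $\bar\rho$ form a geometric progression. Each carries a binomial mass of at most $O_q(n^{-1/2})$, so $\Xi=O_q(n^{-1/2})$ and Eq. (A1) applies.

If $q=1/2$, let $\beta$ be the maximal fourth moment for one qubit. We have $\beta\le1/2$, with equality only for the excluded law. By Minkowski's inequality and induction on $n$, $\mathbb E|v^\dagger\psi|^4\le\beta^n$ for unit $v$. Case (b) applies. ∎

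## Appendix B: Resolvent Estimates

Here $(\chi,a)$ is any random pair with $|\chi|\le1$ and $|a|\le\Lambda^2$, and $(\chi_i,a_i)$, $0\le i\le N$, are independent copies. Any bounded $a$ is covered by enlarging $\Lambda$. Put
$$A=\sum_{i=1}^Na_i\chi_i\chi_i^\dagger,\qquad K=N\|\mathbb E\chi\chi^\dagger\|,\qquad\zeta=N\sup_{|v|=1}\mathbb E|v^\dagger\chi|^4.$$
Separating diagonal and off-diagonal terms gives
$$\|\mathbb EA^2\|\le\Lambda^4(K+K^2).\tag{B1}$$
The same bound holds with one summand of $A$ removed.

Write $\eta=\operatorname{Im}w$, $\Lambda_\eta=\Lambda(1+1/\eta)$, and
$$\beta_G=\frac a{1+a\chi^\dagger G\chi},\qquad\mathcal S(G)=N\,\mathbb E[\beta_G\chi\chi^\dagger].$$
We study $G^{-1}=\mathcal S(G)-w$, which is Eq. (4) with $\chi$ in place of $\psi$.

**Lemma B.1 (Stability).** Suppose that $\operatorname{Im}G,\operatorname{Im}G'\succ0$, that $G^{-1}=\mathcal S(G)-w$, and that $G'^{-1}=\mathcal S(G')-w-E$ with $\|E\|\le\eta/2$. Then $\|G-G'\|\le2\|E\|/\eta^2$.

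*Proof.* Taking imaginary parts gives
$$\operatorname{Im}G=G\big(\eta+N\mathbb E\big[|\beta_G|^2(\chi^\dagger\operatorname{Im}G\,\chi)\chi\chi^\dagger\big]\big)G^\dagger,$$
$$\operatorname{Im}G'\succeq G'^\dagger\big(\eta/2+N\mathbb E\big[|\beta_{G'}|^2(\chi^\dagger\operatorname{Im}G'\chi)\chi\chi^\dagger\big]\big)G'.$$
In particular, $\|G\|\le1/\eta$ and $\|G'\|\le2/\eta$. The difference $Y=G-G'$ satisfies
$$Y=G\big(N\mathbb E[\beta_G\beta_{G'}(\chi^\dagger Y\chi)\chi\chi^\dagger]-E\big)G'.$$
Let $\sigma$ be the maximum of $|v^\dagger Yv'|$ subject to $v^\dagger\operatorname{Im}G\,v=v'^\dagger\operatorname{Im}G'v'=1$. At a maximizing pair, put $t=\eta|G^\dagger v|^2$ and $t'=\eta|G'v'|^2/2$, both in $(0,1]$. Cauchy–Schwarz and the three displays give
$$\sigma\le\sigma\sqrt{(1-t)(1-t')}+\sqrt{2tt'}\,\|E\|/\eta.$$
Since $\sqrt{(1-t)(1-t')}\le1-\sqrt{tt'}$, we get $\sigma\le\sqrt2\|E\|/\eta$. Finally, $\|Y\|\le\sqrt2\sigma/\eta$. ∎

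**Lemma B.2 (Approximate solution).** Let $\mathcal R=(A-w)^{-1}$, let $\mathcal R_i$ omit the $i$th summand, and put $G'=\mathbb E\mathcal R_1$. For $|v|\le1$,
$$\operatorname{Var}(v^\dagger\mathcal Rv)+\operatorname{Var}(v^\dagger\mathcal R_1v)+\|\mathbb E\mathcal R-G'\|^2\le\Lambda_\eta^C\zeta.$$
The matrix $E_0=(\mathcal S(G')-w)G'-I$ satisfies $\|E_0\|\le\Lambda_\eta^C(K+|w|)\sqrt\zeta$.

*Proof.* The Stieltjes transform $g$ of a measure of mass at most one satisfies $\operatorname{Im}g\ge\eta|g|^2$. Therefore $|g/(1+ag)|\le1/\eta$, and
$$|1+ag|^{-1}\le1+|a|/\eta.\tag{B2}$$
So $\beta_{G'}$ and $\beta_i=a_i/(1+a_i\chi_i^\dagger\mathcal R_i\chi_i)$ are bounded by $\Lambda_\eta^C$.

The Sherman–Morrison formula gives $\mathcal R_i-\mathcal R=\beta_i\mathcal R_i\chi_i\chi_i^\dagger\mathcal R_i$. By Efron–Stein and the independence of $\chi_1$ and $\mathcal R_1$,
$$\operatorname{Var}(v^\dagger\mathcal Rv)\le\Lambda_\eta^CN\,\mathbb E\big[|v^\dagger\mathcal R_1\chi_1|^2|\chi_1^\dagger\mathcal R_1v|^2\big]\le\Lambda_\eta^C\zeta.$$
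The same argument applies to $\mathcal R_1$. Also $\|\mathbb E\mathcal R-G'\|\le\Lambda_\eta^CK/N$, and $K/N\le\sqrt\zeta$.

Averaging the identity $I+w\mathcal R=A\mathcal R=\sum_i\beta_i\chi_i\chi_i^\dagger\mathcal R_i$ gives
$$E_0=w(\mathbb E\mathcal R-G')+N\mathbb E[(\beta_{G'}-\beta_1)\chi_1\chi_1^\dagger\mathcal R_1],$$
where $\beta_{G'}$ is evaluated at $(\chi_1,a_1)$. Conditionally on this pair, the variance bound gives $\mathbb E|\beta_{G'}-\beta_1|^2\le\Lambda_\eta^C\zeta$. Between unit vectors $v,v'$, the last term is therefore at most
$$N\big(\mathbb E|\beta_{G'}-\beta_1|^2|v^\dagger\chi_1|^2\big)^{1/2}\big(\mathbb E|\chi_1^\dagger\mathcal R_1v'|^2\big)^{1/2}\le\Lambda_\eta^CK\sqrt\zeta.\qquad∎$$

**Amplification.** The *$k$-fold amplified model* has $Nk$ samples and vectors $\chi\otimes\omega$, where $\omega$ is an independent Haar-random unit vector in $\mathbb C^k$. It has the same $K$, and its map $\mathcal S$ sends $G\otimes I$ to $\mathcal S(G)\otimes I$.

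If a unit vector $v$ has reduced density matrix $\varsigma$ on $\mathbb C^D$, then
$$\mathbb E_\omega|v^\dagger(\chi\otimes\omega)|^4=\frac{2(\chi^\dagger\varsigma\chi)^2}{k(k+1)}.$$
By convexity in $\varsigma$, the amplified fourth-moment parameter satisfies
$$\zeta^{(k)}\le2\zeta/(k+1).\tag{B3}$$

**Proof of Proposition 3.** We prove it for general $\chi$, in which case both measures have mass $|\chi|^2$. Uniqueness is Lemma B.1 with $E=0$.

By unitary invariance, $G'=G_k\otimes I$ in the amplified model. Each $G_k$ is the Stieltjes transform of a positive matrix-valued measure of total mass $I$. These measures are tight by Eq. (B1). Any weak subsequential limit solves the equation, by Lemma B.2 and Eq. (B3). This gives $G$ and $\mu^{\rm ts}$.

For $\mu^{\rm tr}$, take the spectral measure, at the constant function $1$, of the operator $x+a|1\rangle\langle1|$ on $L^2(\mu^{\rm ts})$. Both measures have second moment at most $2\Lambda^4(1+K)^2$. ∎

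Define $F_a$ and $T_a$ from these measures as in Section III. Amplification leaves both functions unchanged.

**Lemma B.3 (Clipped outputs).**
$$\mathbb E|\chi_0^\dagger\operatorname{clip}(A)\chi_0-F_a(\chi_0)|^2+\mathbb E|\chi_1^\dagger\operatorname{clip}(A)\chi_1-T_a(\chi_1,a_1)|^2\lesssim\big((1+K)^6\zeta\big)^c.$$

*Proof.* If $\|E_0\|\le1/2$, then $G'$ solves the perturbed equation of Lemma B.1 with $E=(I+E_0)^{-1}E_0(\mathcal S(G')-w)$. Since $\|\mathcal S(G')\|\le\Lambda_\eta^CK$, we obtain
$$\|G'-G\|\le\Lambda_\eta^C(1+K+|w|)^2\sqrt\zeta.\tag{B4}$$
If $\|E_0\|>1/2$ or $\|E\|>\eta/2$, this bound follows from $\|G'-G\|\le2/\eta$ after enlarging $C$.

The spectral measures of $A$ at $\chi_0$ and $\chi_1$ have Stieltjes transforms $\chi_0^\dagger\mathcal R\chi_0$ and $g_1/(1+a_1g_1)$, where $g_1=\chi_1^\dagger\mathcal R_1\chi_1$. By Lemma B.2 and Eq. (B2), their mean distances from the transforms in Eq. (5) also obey the bound (B4). Their expected second moments are at most $2\Lambda^4(1+K)^2$.

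Fix $\eta\le1$ and put $L=\Lambda(1+K)/\eta$. Let $\varphi$ equal $\operatorname{clip}$ on $[-L,L]$, decay linearly to zero at $\pm2L$, and vanish beyond. It is 1-Lipschitz. Replacing $\operatorname{clip}$ by $\varphi$ costs $\lesssim\eta^2$ in mean. Convolving $\varphi$ with the Cauchy kernel of width $\eta$ changes it by at most $2\sqrt{B\eta}$.

Against a measure with transform $g$, the convolved function has integral $\pi^{-1}\int\varphi(x)\operatorname{Im}g(x+i\eta)\,dx$. The total mean error is therefore
$$\lesssim\sqrt\eta+\eta^{-C}(1+K)^3\sqrt\zeta.$$
We may assume $(1+K)^6\zeta\le1$, and we take $\eta$ to be a small power of this quantity. All outputs are bounded by $B$, so the bound passes to mean squares. ∎

## Appendix C: Proof of Theorem 1

Fix a cut $r$, and let $F_a^Q,T_a^Q$ be the outputs built from $\chi=Q\psi$. The proof has three steps. We solve a version of Eq. (6) that treats the head separately, show that its solution approximates $\hat M$, and remove the cut by amplification.

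### 1. Solving the equation with a cut

**Lemma C.1.** There are $H\in\mathcal M_P$ and a function $a$ with $|a|\le(1+B)/z$ such that, for $T=T_a^Q$,
$$za+f_H+T=y,\qquad\langle a,f_{H'}-f_H\rangle_\nu\le0\quad\text{for all }H'\in\mathcal M_P.\tag{C1}$$
For $r=0$ this is Eq. (6), whose bounded solution is unique.

*Proof.* Let $A_k(a)$ be the amplified matrix with weights $a$. For bounded $a$ and $\phi$, Lemma B.3 and Eq. (B3) give
$$\langle\phi,T_a^Q\rangle_\nu=\lim_{k\to\infty}\frac1{Nk}\mathbb E\operatorname{Tr}[A_k(\phi)\operatorname{clip}A_k(a)].$$
The map $\operatorname{clip}$ is the Frobenius projection onto the operator-norm ball, so it is monotone and 1-Lipschitz.

By duality, $\|\mathbb E\phi\chi\chi^\dagger\|_F^2\le\|\phi\|_\nu^2K_r/N$. Applied to the amplified model, this gives $\mathbb E\|A_k(\phi)\|_F^2\le Nk(1+K_r)\|\phi\|_\nu^2$. Hence $a\mapsto T_a^Q$ is monotone and $(1+K_r)$-Lipschitz in $L^2(\nu)$.

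For fixed $H$ and small $t>0$, the map $a\mapsto a-t(za+f_H+T_a^Q-y)$ is thus a contraction. It preserves the set $|a|\le(1+B)/z$, because $|f_H+T_a^Q|\le B$. By strong monotonicity, its fixed point $a_H$ is the only bounded solution and is continuous in $H$.

Brouwer's theorem gives a fixed point of $H\mapsto\operatorname{clip}(H+P\,\mathbb E[a_H\rho]P)$ on $\mathcal M_P$. This fixed point satisfies the inequality in Eq. (C1). ∎

### 2. Comparison with the minimizer

Write $\xi_M=f_M-f_{PMP}-f_{QMQ}$ for the cross term between head and tail.

**Lemma C.2 (Uniform bounds).** The suprema below run over Hermitian $M$ with $\|M\|\le2B$.

(a) $\sup\|\xi_M\|_\nu^2+\mathbb E\sup\|\xi_M\|_N^2\le CB^2\big(K_rr/N+\sqrt{r/N}\big)$.

(b) Let $\ell(t,u,y)$ be bounded by $L$ and $L$-Lipschitz in $t$ for $|t|\le2B$. Over $\|M\|_F^2\le xN$, the expected supremum of the absolute difference between the empirical and population means of $\ell(f_M,u,y)$ is at most $CL(\sqrt x+N^{-1/2})$.

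*Proof.* (a) The matrix $Y=QMPMQ$ has rank at most $r$ and norm at most $4B^2$, and $\xi_M^2\le4\operatorname{Tr}Y\rho$. Now use $\operatorname{Tr}Y\bar\rho\le4B^2rK_r/N$, $\|Y\|_F\le4B^2\sqrt r$, and $\mathbb E\|N^{-1}\sum_i\rho_i-\bar\rho\|_F\le N^{-1/2}$.

(b) Use symmetrization, contraction, and $\mathbb E\|\sum_i\pm\rho_i\|_F\le\sqrt N$ for independent random signs. ∎

**Lemma C.3 (Verification).** Let $H\in\mathcal M_P$, $a$ and $T$ be deterministic and satisfy Eq. (C1). Let $F$ be deterministic, with $|T|,|F|\le B$. Put $A=\sum_ia(u_i,y_i)\chi_i\chi_i^\dagger$. Suppose that $0<x\le1$ and
$$(1+K_r)\frac{r+1}N+\mathbb E\|f_{\operatorname{clip}A}-T\|_N^2+\mathbb E\|f_{\operatorname{clip}A}-F\|_\nu^2\lesssim x.$$
Then $\mathbb E\|\hat f-(y-za)\|_N^2+\mathbb E\|\hat f-f_H-F\|_\nu^2\lesssim x^{1/6}$.

*Proof.* The block-diagonal matrix $M^\circ=H+\operatorname{clip}A$ lies in $\mathcal M$. Put $Y=\hat M-M^\circ$. The optimality condition $\langle\nabla J_z(\hat M),Y\rangle\le0$ reads
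$$\|f_Y\|_N^2+\frac zN\|Y\|_F^2\le\langle y-f_{M^\circ},f_Y\rangle_N-\frac zN\operatorname{Tr}M^\circ Y.$$
By Eq. (C1), the right side equals
$$\langle T-f_{\operatorname{clip}A},f_Y\rangle_N+z\langle a,\xi_Y\rangle_N+z\langle a,f_{PYP}\rangle_N-\frac zN\operatorname{Tr}HY+\frac zN\operatorname{Tr}\big[(A-\operatorname{clip}A)(Q\hat MQ-\operatorname{clip}A)\big].$$
We bound the five terms from above in expectation.

- The first is $\lesssim\sqrt x$ by hypothesis.
- In the second, $\xi_Y=f_{PYQ+QYP}$, and this matrix has norm at most $2B$ and rank at most $2r$. Lemma C.2(b) replaces the empirical mean by the population mean at cost $\lesssim\sqrt x$. The proof of Lemma C.2(a) gives $\|\xi_Y\|_\nu^2\lesssim K_rr/N\lesssim x$.
- In the third, Lemma C.2(b) applies in the same way, and the population mean is nonpositive by Eq. (C1).
- The fourth is at most $2zB^2r/N$.
- The fifth is nonpositive, since $\operatorname{clip}A$ is the projection of $A$ onto $\mathcal M$.

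Thus $\mathbb E[\|f_Y\|_N^2+\|Y\|_F^2/N]\lesssim\sqrt x$, which proves the training bound.

By Markov's inequality, $\|Y\|_F^2\le x^{1/3}N$ except with probability $\lesssim x^{1/6}$. Lemma C.2(b) with $\ell=t^2$ then gives $\mathbb E\|f_Y\|_\nu^2\lesssim x^{1/6}$, which proves the test bound. ∎

### 3. Removing the cut

We may assume $\delta_r\le1$. Take $(H,a^Q)$ from Lemma C.1 and put $f^Q=f_H+F^Q_{a^Q}$. Lemmas B.3 and C.3 give
$$\mathbb E\|\hat f-(y-za^Q)\|_N^2+\mathbb E\|\hat f-f^Q\|_\nu^2\lesssim\delta_r^c.\tag{C2}$$

Now amplify the whole regression problem. It has states $\psi\otimes\omega$, $Nk$ samples, and the same label law, $B$ and $z$. Let $\hat f_k$ be its trained predictor. We apply Eq. (C2) to it with two different cuts.

*The cut $P\otimes I$.* Its error parameter is at most $\delta_r$, by Eq. (B3). The pair $(H\otimes I,a^Q)$ solves Eq. (C1), because the normalized partial trace preserves the bound on the operator norm. Hence Eq. (C2) holds for $\hat f_k$ with the same $a^Q$ and $f^Q$, uniformly in $k$.

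*The cut $0$.* With $N$ and the encoding fixed, its error parameter tends to zero as $k\to\infty$, again by Eq. (B3). Its solution is the solution $a$ of Eq. (6). The training and test outputs of $\hat f_k$ therefore approach $y-za=T_a$ and $F_a$ in mean square.

The triangle inequality and the limit $k\to\infty$ give
$$z^2\|a-a^Q\|_\nu^2+\|F_a-f^Q\|_\nu^2\lesssim\delta_r^c.$$
Combining this with Eq. (C2) and minimizing over $r$ proves Eq. (7). The statements about the two errors follow from boundedness, Cauchy–Schwarz, and the $O(N^{-1/2})$ fluctuation of a bounded empirical mean. ∎

## Appendix D: Proof of Theorem 2

We may assume $\theta_r\le1$.

(a) Let $m(u,y)$ attain the minimum in $\ell_z$ at $t=y-f_H(u)$, and put $a=(t-\varepsilon m)/z$. Optimality of $m$ means $m=\operatorname{clip}(\varepsilon a)$. Since $\partial_t\ell_z=2za$, optimality of $H$ gives Eq. (C1) with $T=\varepsilon m$.

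Because $\operatorname{clip}$ is 1-Lipschitz, the spectral theorem gives
$$|\chi_1^\dagger\operatorname{clip}(A)\chi_1-\varepsilon_1\operatorname{clip}(\varepsilon_1a_1)|\le|(A-\varepsilon_1a_1)\chi_1|=|(A-a_1\chi_1\chi_1^\dagger)\chi_1|.$$
Likewise, $|\chi_0^\dagger\operatorname{clip}(A)\chi_0|\le|A\chi_0|$. By Eq. (B1), both right sides have mean square $\lesssim K_r$. Lemma C.3 with $F=0$ proves (a).

(b) If $\operatorname{rank}M\le N$, then $\|f_{QMQ}\|_\nu^2\le p_{r+1}\|M\|_F^2\le B^2K_r$. Together with Lemma C.2(a), this bounds $\|f_M-f_{PMP}\|_\nu$.

For every $M\in\mathcal M$,
$$|y-f_M|\ge(|y-f_{PMP}|-B\varepsilon)_+-|\xi_M|.$$
Lemma C.2 therefore gives $J_0(M)\ge\mathcal L_0(PMP)-U$ simultaneously for all $M$, where $U\ge0$ and $\mathbb EU\le\Delta_r$.

Conversely, $\min J_0\le\|y-\hat f\|_N^2$ for any $z>0$. By the training bound of Lemma C.3, the right side is within $\Lambda^C\theta_r^c$ in mean of
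$$z^2\|a\|_\nu^2\le\min\mathcal L_z\le\min\mathcal L_0+zB^2.$$
Taking $z$ to be a small power of $\theta_r$ gives $\mathbb E(\min J_0-\min\mathcal L_0)_+\le\Delta_r$. These two inequalities imply the remaining claims. ∎

## Appendix E: Proofs of the Corollaries

**Corollary 1.** Use the cut in Eq. (A1) with $x=n^{-1/6}$. Since $\Xi=O_q(n^{-1/2})$, we have $\theta_r\to0$.

If $j$ is drawn with probability $p_j$, then $-\log p_j$ is a sum of $n$ i.i.d. terms of mean $S$ and variance $V$. The central limit theorem gives
$$\mathbb E\varepsilon=\mathbb P\big(-\log p_j\ge\log N+\tfrac16\log n\big)\to\Phi(-t).$$
If $t=-\infty$ and $B\ge1$, then $\mathcal L_0(0)\to0$, and $|f_H|\le B(1-\varepsilon)\to0$ in $L^2(\nu)$ for all $H\in\mathcal M_P$. If $t=+\infty$, then $|f_M-f_{PMP}|\le3B\sqrt\varepsilon$ shows that $\mathcal L_0(PMP)-R(M)\to0$ uniformly on $\mathcal M$. Theorem 2(b) gives both conclusions. ∎

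**Corollary 2.** Here $\bar\rho=(I/2)\otimes\operatorname{diag}(1-q,q)^{\otimes n}$. Use the preceding cut in regime (S) and $r=2$ in regime (Q). In both cases $\theta_r\to0$, and $P=I\otimes P'$ with $P'$ diagonal.

The moduli of the amplitudes of the last $n$ qubits do not depend on $u$. The tail weight is therefore constant in $u$, and it converges to the stated $\varepsilon$.

Every $H\in\mathcal M_P$ has $|f_H|\le B(1-\varepsilon)$. Conversely, $H=sZ\otimes P'/(1-\varepsilon)$ gives $f_H=sy_0$ for any $|s|\le B(1-\varepsilon)$. Conditionally on $u$, the loss is $\Psi_z(y_0f_H(u))$, where
$$\Psi_z(s)=\tfrac{1+b}2\ell_z(1-s,\varepsilon)+\tfrac{1-b}2\ell_z(1+s,\varepsilon).$$
So minimizing $\mathcal L_z$ amounts to minimizing the convex function $\Psi_z$ on $|s|\le B-\tau$.

For $\tau\le1$, the unique unconstrained minimizer of $\Psi_0$ is $b(1-\tau)$. For $\tau>1$, the function $\Psi_z/z$ tends to $(1-2bs+s^2)/\varepsilon^2$ on $|s|<\tau-1$ and to infinity on $|s|>\tau-1$. By convexity, the constrained minimizers converge to Eq. (9), and Theorem 2(a) gives the risk.

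Finally, $\min\Psi_0=0$ exactly when $\tau\ge1$. The remaining claims follow from Theorem 2(b) and the uniqueness of the minimizer of $\Psi_0$ for $\tau\le1$. ∎

**Corollary 3.** Write $\alpha=N/D$ and try $a=ty$ with $t>0$. For $t=1$, Eq. (4) is solved by $G=gI$ with
$$\frac1g+w=\frac\alpha2\Big(\frac1{1+g}-\frac1{1-g}\Big).$$
Thus $g$ is the transform of the free difference $\varrho_\alpha$ of two Marchenko–Pastur laws of rate $\alpha/2$. For general $t$, the measure $\mu^{\rm ts}$ is $\varrho_\alpha$ dilated by $t$. Since $\varrho_\alpha$ is symmetric, $T_a=y\,T(t)$ for a scalar $T(t)$.

Multiplying Eq. (4) by $G$ and taking the trace gives $x\,\mu^{\rm ts}(dx)=\alpha\,\mathbb E[a\,\mu^{\rm tr}(dx)]$. Hence
$$T(t)=\frac1\alpha\int x\operatorname{clip}(tx)\,\varrho_\alpha(dx),$$
which increases to $B\alpha^{-1}\int|x|\,d\varrho_\alpha$ as $t\to\infty$. This absolute moment is evaluated in Ref. [24] (Theorem 4 and Corollary 2, with their $c=2/\alpha$), which gives $\alpha^{-1}\int|x|\,d\varrho_\alpha=d(\alpha)$.

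Equation (6) becomes $zt+T(t)=1$, so $zt\to(1-Bd(\alpha))_+$ as $z\to0$. Since $J_0$ has a minimizer of rank at most $N$,
$$0\le\|y-\hat f\|_N^2-\min J_0\le zB^2.$$
Apply Theorem 1 at fixed $z$, and then let $z\to0$. ∎

## Appendix F: Proof of Theorem 3

The flow commutes with $Z$ on the label qubit, so the two classes evolve separately. We treat $y_0=1$, the other class being symmetric. Let $N$ now be the size of this class, and let bars denote averages over it. Write $\psi_i=\sqrt{1-\varepsilon}\,e+\chi_i$ with $e=|0\cdots0\rangle$, and let $d_i=y_i-f_M(u_i)$. Note that $|d_i|\le1+B$.

The Gram matrix $\Gamma$ of the tails satisfies $\mathbb E\|\Gamma-\varepsilon I\|_F^2\le N^2q=o(N)$. We may therefore work on events where $\|\Gamma-\varepsilon I\|_F^2=o(N)$ and $\bar y\to b$. Since $N=o(n)$, polar decomposition gives orthonormal vectors $e_i\perp e$ with
$$\sum_i|\chi_i-\sqrt\varepsilon\,e_i|^2=\|\Gamma^{1/2}-\sqrt\varepsilon I\|_F^2=o(N).$$

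**Step 1: Energy.** Extend $A$ by zero to the space that includes the ancilla. The gradient flow is $\dot O=(A-OAO)/B$, and its upper left block gives Eq. (10). Along the flow, $\frac d{dt}\sum_id_i^2=-\|[O,A]\|_F^2$. Hence
$$\overline{d^2}\le1,\qquad\int_0^\infty\|\dot M\|_F^2\,dt\le\int_0^\infty\|[O,A]\|_F^2\,dt\le N.\tag{F1}$$

**Step 2: The tail.** Put $\mathcal D_M(Y)=Y-MYM/B^2$ and $A'=\varepsilon\sum_id_ie_ie_i^\dagger$. Then $A=A'+E_1+E_2$, where $\|E_1\|_1=o(N)$ and $E_2$, which collects the terms involving $e$, has rank at most two. Define
$$\vartheta_i(t)=\frac\varepsilon B\int_0^td_i,\qquad M'=B\sum_i\tanh\vartheta_i\;e_ie_i^\dagger.$$
Then $\dot M'=\mathcal D_{M'}(A')$.

The matrix $\mathcal D_M(E_2)=\dot M-\mathcal D_M(A'+E_1)$ has rank at most four. Its trace norm is thus at most $4(\|\dot M\|_F+2\|A'\|+2\|E_1\|_1)$. By Eq. (F1), this integrates to $o(N)$ on $[0,t_0]$. Moreover,
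$$\frac d{dt}\|M-M'\|_F^2\le\frac{4(1+B)}B\|M-M'\|_F^2+4B\|\mathcal D_M(E_1+E_2)\|_1.$$
Grönwall's inequality gives $\sup_{t\le t_0}\|M-M'\|_F^2=o(N)$.

The cross terms satisfy $\sum_i|e^\dagger M\chi_i|^2\le B^2\|\Gamma\|=o(N)$. With $s_N=(1-\varepsilon)e^\dagger Me$, we conclude that
$$d_i=y_i-s_N-\tau\tanh\vartheta_i+o(1)\tag{F2}$$
in empirical mean square, uniformly for $t\le t_0$.

**Step 3: The head.** Equations (F1) and (F2) give $|s_N|\le2+\tau+o(1)$. Since $2+\tau<B-\tau$, the ratio $|e^\dagger Me|/B$ stays bounded away from one. Therefore
$$\|[O,ee^\dagger]\|_F^2=2\big(1-(e^\dagger Me)^2/B^2\big)$$
stays bounded away from zero. Also,
$$\|A-(1-\varepsilon)N\bar d\,ee^\dagger\|_F\le2\sqrt{N\|\Gamma\|}+(1+B)\|\Gamma\|_F=o(N).$$
Equation (F1) now forces $\int_0^{t_0}\bar d^{\,2}dt\to0$.

**Step 4: The limit.** Averaging Eq. (F2) gives $s_N=b-\tau\,\overline{\tanh\vartheta}+o(1)$ in $L^2(dt)$. Substituting back,
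$$\frac B\varepsilon\dot\vartheta_i=y_i-b-\tau\big(\tanh\vartheta_i-\overline{\tanh\vartheta}\big)+o(1),$$
with the error measured in mean square over $i$ and $t$. The vector field is uniformly Lipschitz in the empirical norm. By Eq. (11), $\vartheta_i=(y_i-b)x(t)$ solves the same system up to $o(1)$. Grönwall's inequality gives $s_N\to s$ in $L^2([0,t_0])$.

The flow (10) keeps $M$ supported on the span of the training states. Theorem 2(b) therefore identifies the test predictor on this class with $s_N$, up to $o(1)$.

If $\tau\le1$, then $x\to\infty$ and $s\to b(1-\tau)$. If $\tau>1$, then $x$ converges to the unique point where $\tau(h_++h_-)=2$. There $\tau h_\pm=1\mp s$, which gives Eq. (12). Its left side decreases in $s$ and its right side increases. The left side is larger at $s=0$, and the right side diverges as $s\uparrow\tau-1$. The root is therefore unique and lies in $(0,\tau-1)$. ∎
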